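# Piecewise Convex Smoothing Splines: Exact Rates and the Cost of Imposing the True Change Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function in a Sobolev ball of order $s$ is sampled with Gaussian noise at $n$ equally spaced points. Its $\ell$-th derivative alternates in sign between $k$ change points. For $1\le \ell\le s<m$, we find the exact order of the worst case mean square error of the piecewise $\ell$-convex smoothing spline with a quadratic penalty of order $m$. We treat both the spline that is given the true change points and the spline that fits $k$ change points to the data. For $\ell=2$, $k\ge1$ and $2<s<m$, fitting the inflection points attains the minimax rate, while imposing the true ones is slower by a power of $n$, however the smoothing parameter is chosen. For $3\le\ell<s<m$ both splines lose a power of $n$. For $\ell=1$ neither does.

## §1. Introduction

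One expects a smoother to gain from being told the true shape of the curve. Riedel [11] minimizes a sum of squares plus the penalty $\lambda\int|g^{(m)}|^2$ over functions whose $\ell$-th derivative changes sign at $k$ change points. When these points are given, the admissible functions form a convex cone. An inequality of Utreras [14], which is Theorem 4 of [11], then says that a correct constraint cannot increase the error in the norm of the variational problem. Theorem 8 of [11] (see also [12]) deduces that the constrained spline keeps the unconstrained rate of convergence. The inequality is not available when the change points are fitted.

These results assume that the unknown function $f$ lies in the Sobolev space $W_{m,2}$, as do the rates of Mammen and Thomas-Agnan [9] for $k=0$. The unconstrained spline does not need this assumption. If $f$ has only $s<m$ derivatives, it still attains the optimal squared error $n^{-2s/(2s+1)}$, so one may choose $m$ generously and tune only $\lambda$. Natterer [10] established this principle for linear regularization in Hilbert scales. The nonlinear extension of Hofmann and Mathé [4] assumes that $f$ is interior to the constraint set, which excludes our cones.

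We determine how much of this principle survives piecewise convexity constraints. Let $1\le\ell\le s<m$, with $s$ real, and put

$$
b=\begin{cases}\min(\ell,3/2)&\text{if } k\ge1 \text{ true change points are imposed},\\ \min(\ell,5/2)&\text{if the change points are fitted, or } k=0,\end{cases}
$$

$$
\beta=m\,\frac{s-\ell+b}{m-\ell+b},\qquad \gamma=\max(\beta,\ell). \tag{1.1}
$$

Then $1\le\beta\le s$, and $\beta=s$ exactly when $b=\ell$. For $\lambda=h^{2m}$ with $1/n\le h\le1$, we show that the worst case risk is of order

$$
h^{2\beta}+\min\{1/(nh),\ n^{-2\ell/(2\ell+1)}\}.
$$

The best rate is therefore $n^{-2\gamma/(2\gamma+1)}$, and we show that no data-based choice of $\lambda$ improves it. In particular, the true inflection points can be polynomially worse than fitted ones.

The loss comes from narrow peaks of $f^{(\ell)}$. An unconstrained smoother spreads a peak with a kernel that takes both signs, and so preserves its moments. Spreading it with one sign increases its second moment. Beside a fixed change point it can spread in only one direction, and even its first moment changes. Integration carries these errors across the whole interval. Most of our work goes into showing that nothing worse can happen.

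## §2. Convex Analysis

Fix $0=x_0<x_1<\dots<x_k<x_{k+1}=1$, and let $\tau(t)=(-1)^j$ on $(x_j,x_{j+1})$. Define

$$
\mathcal F=\{f:\ \|f\|_{W_{s,2}}\le1,\ \tau f^{(\ell)}\ge0\},\qquad V[\mathbf x]=\{g\in W_{m,2}:\ \tau g^{(\ell)}\ge0\}.
$$

Let $V^k$ be the union of the cones $\pm V[\mathbf x']$ over $0\le x_1'\le\dots\le x_k'\le1$. These are the sets $V^{k,\ell}_{m,2}[\mathbf x]$ and $V^{k,\ell}_{m,2}$ of [11]. Throughout, $V$ is either $V[\mathbf x]$, the *fixed case*, or $V^k$, the *free case*, and $b,\beta,\gamma$ take the corresponding values.

We write $\|\cdot\|$ for the norm of $L_2[0,1]$ and $\|\cdot\|_J$ for that of $L_2(J)$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $\ell,m,s,\mathbf x$ and the noise variance. Set $r=s-\ell$ and $R=m-\ell$. With each halfwidth $0<h\le1$ we associate an inner scale $\delta$ by

$$
\delta^{R+b}=h^m,\qquad\text{so that}\qquad \delta^{r+b}=h^\beta. \tag{2.1}
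$$

Fix a nonzero $\kappa\in C_c^\infty(0,1)$ that is nonnegative and symmetric about $1/2$. For an interval $J$, let $\kappa_J$ be its affine copy on $J$, normalized by $\|\kappa_J\|=1$.

Let $|u|_{r,J}$ be the seminorm of $W_{r,2}(J)$. It is $\|u^{(r)}\|_J$ for integer $r$ and the Slobodeckij seminorm otherwise. We use the Bramble–Hilbert lemma for real orders [3]: on an interval of unit length, there is a polynomial $p$ of degree less than $r$ with $\|u-p\|_{W_{r,2}}\lesssim|u|_r$. For $r=0$ we take $p=0$.

Denote $\ell$-fold integration by

$$
Tu(t)=\frac1{(\ell-1)!}\int_0^t(t-t')^{\ell-1}u(t')\,dt'.
$$

**Lemma 1.** *Let $e\in L_2$ be supported in an interval $Q$ of length $O(\delta)$ and be orthogonal to the polynomials of degree less than $j$. Then $\|Te\|\lesssim\delta^{\min(\ell,\,j+1/2)}\|e\|$. If $j\ge\ell$, then $Te$ vanishes outside $Q$.*

**Proof:** To the left of $Q$, $Te=0$. On $Q$, $|Te|\lesssim\delta^{\ell-1/2}\|e\|$. To the right of $Q$, expand the kernel in $t'$ about a point of $Q$. This gives $|Te|\lesssim\delta^j\int|e|\lesssim\delta^{j+1/2}\|e\|$, and $Te=0$ if $j\ge\ell$. ∎

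Convolution with a positive kernel preserves signs, but it is accurate only to order $\delta^2$. The dual problem shows that half an order more is available when $\ell\ge3$.

**Lemma 2.** *Let $z\in L_2$ satisfy $\tau z\ge0$ and vanish within $4\delta$ of $x_1,\dots,x_k$. There are a function $w\in W_{R,2}$, with $\tau w\ge0$ and $w=0$ within $3\delta$ of these points, and a polynomial $p$ of degree less than $\ell$, such that*

$$
\|T(z-w)-p\|+\delta^{R+b}\|w^{(R)}\|\lesssim\delta^b\|z\|.
$$

**Proof:** The admissible $w$ form a convex cone. Hence

$$
\Lambda(F)=\inf_{w,p}\ \big\{\|F-Tw-p\|+\delta^{R+b}\|w^{(R)}\|\big\}
$$

is sublinear on $L_2$, and $0\le\Lambda(F)\le\|F\|$. By the Hahn–Banach theorem there is $\zeta\in L_2$ with $\int\zeta F\le\Lambda(F)$ for all $F$, with equality at $F=Tz$. Thus $\|\zeta\|\le1$, and $\zeta$ is orthogonal to the polynomials of degree less than $\ell$. The function $\phi=T^*\zeta$ therefore satisfies $\|\phi\|_{W_{\ell,2}}\lesssim1$, $\phi(0)=\phi(1)=0$, and

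$$
\Lambda(Tz)=\int\phi z,\qquad \int\phi w\le\delta^{R+b}\|w^{(R)}\|\quad\text{for all admissible }w. \tag{2.2}
$$

Let $G$ be the set of points of $(0,1)$ at distance more than $3\delta$ from $x_1,\dots,x_k$. Consider the components $I$ of the open set $\{t\in G:\tau\phi>0\}$ on which $z$ is not almost everywhere zero, and let $\Omega$ be their union. Since $\int\phi z\le\|\phi\|_\Omega\|z\|$, it suffices to prove $\|\phi\|_\Omega^2\lesssim\delta^{2b}$.

*Components of length at least $\delta$.* Cut them into intervals $J$ with $\delta\le|J|\le2\delta$, and put $a_J=\int|\phi|\kappa_J$. Taking $w=\tau\sum a_J\kappa_J$ in (2.2) gives $\sum a_J^2\lesssim\delta^b(\sum a_J^2)^{1/2}$, so $\sum a_J^2\lesssim\delta^{2b}$. The map $p\mapsto\int|p|\kappa$ is a norm on the polynomials of degree less than $\ell$. Comparing $\phi$ with its Taylor polynomial therefore gives

$$
\|\phi\|_J\lesssim a_J+\delta^\ell\|\phi^{(\ell)}\|_J .
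$$

Since $b\le\ell$, these components contribute $O(\delta^{2b})$.

*Components of length less than $\delta$.* Such a component contains a point at distance more than $4\delta$ from every change point. It cannot reach the excluded intervals, so $\phi$ vanishes at both of its ends. If $\ell\le2$, then $\|\phi\|_I\lesssim\delta^\ell\|\phi^{(\ell)}\|_I$, and we sum the squares.

If $\ell\ge3$, then $\|\phi\|_I^2\le\delta^5M_I^2$, where $M_I=\sup_I|\phi''|$. Take finitely many such components $I_1<\dots<I_q$. The closed convex hull of $I_i\cup I_{i+1}$ contains three zeros of $\phi$, and hence a zero of $\phi''$. So $M_{I_i}$ is at most the integral of $|\phi'''|$ over that hull. Almost every point lies in at most two hulls, whence

$$
\sum_{i=1}^qM_{I_i}\le2\int_0^1|\phi'''|+\max|\phi''|\lesssim1 .
$$

The short components therefore contribute $O(\delta^5)$, and $2b\le5$. ∎

## §3. Fixed and free change points

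The bias of the constrained spline is governed by

$$
K(f,h)=\inf_{g\in V}\ \big\{\|f-g\|+h^m\|g^{(m)}\|\big\}.
$$

Suppose that $16\delta\le\min_j(x_{j+1}-x_j)$. Choose nodes $0=\xi_0<\dots<\xi_L=1$ that include the change points and have spacings between $16\delta$ and $32\delta$. Put $Q_i=[\xi_{i-1},\xi_{i+1}]$, where $\xi_{-1}=0$ and $\xi_{L+1}=1$. Take a smooth nonnegative partition of unity $\{\chi_i\}$ on $[0,1]$ such that $\chi_i$ is supported in $Q_i$, equals one within $4\delta$ of $\xi_i$, and satisfies $|\chi_i^{(j)}|\lesssim\delta^{-j}$ for $j\le R$.

**Lemma 3.** *Let $f\in\mathcal F$ and $u=f^{(\ell)}$. The indices can be divided into "large" and "small" ones so that*

$$
u=v+z+\sum_{i\ \rm large}e_i,\qquad z=u\sum_{i\ \rm small}\chi_i,
$$

*with the following properties.*

1. *The function $v$ is smooth, $\tau v\ge0$, $\|v^{(R)}\|\lesssim\delta^{r-R}$, and $v=0$ within $4\delta$ of every node with a small index.*
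2. *Each $e_i$ is supported in $Q_i$ and is orthogonal to the polynomials of degree less than $\ell$.*
3. *$\|z\|^2+\sum\|e_i\|^2\lesssim\delta^{2r}$.*

**Proof:** Put $E_i=\delta^r|u|_{r,Q_i}$, so that $\sum E_i^2\lesssim\delta^{2r}$. When working on a single $Q_i$, we dilate it to unit length and preserve $L_2$ norms. The seminorm of $u$ is then of order $E_i$.

We first find a polynomial $p_i$ of degree less than $r$, or zero, with

$$
\tau p_i\ge0\ \text{ on }Q_i,\qquad\|u-p_i\|_{Q_i}\lesssim E_i. \tag{3.1}
$$

Start from the Bramble–Hilbert polynomial $p$, and note that $|p|\le|u-p|$ wherever $\tau p\le0$.

- Let $r\le1$, so that $p$ is constant. If $\tau p\ge0$ on $Q_i$, keep $p$. Otherwise $\tau p<0$ on at least a third of $Q_i$. Then $\|p\|_{Q_i}\lesssim E_i$, and we take $p_i=0$.
- Let $r>1$, with $\tau$ constant on $Q_i$. Take $p_i=p+\tau\max|u-p|$.
- Let $r>1$, with $\xi_i$ a change point. Then $u(\xi_i)=0$, and after subtracting a constant of size $O(E_i)$ we have $p(\xi_i)=0$. If $r\le2$, then $p$ is linear and $\tau p$ has one sign on $Q_i$, so either $p$ or $0$ works. If $r>2$, take $p_i=p+\tau|t-\xi_i|\max|u'-p'|$, which is again a polynomial.

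The maxima here are $O(E_i)$ by the Sobolev embedding. This proves (3.1).

Call $i$ large if $\|p_i\|_{Q_i}>AE_i$, where $A$ is a constant to be chosen. For large $i$, let $\pi$ be the polynomial of degree less than $\ell$ that solves the positive definite system

$$
\int\chi_ip_i^2\,\pi\,t^j\,dt=\int\chi_i(u-p_i)\,t^j\,dt,\qquad0\le j<\ell .
$$

Since $\chi_i=1$ on an interval that fills at least an eighth of $Q_i$, equivalence of norms on polynomials gives, on the dilated interval,

$$
\max|p_i|^2\max|\pi|^2\lesssim\int\chi_ip_i^2\pi^2=\int\chi_i(u-p_i)\pi\lesssim E_i\max|\pi| .
$$

Hence $\max|p_i^2\pi|\lesssim E_i$ and $\max|p_i\pi|\lesssim1/A$. Choose $A$ so that $|p_i\pi|\le1$. Put $q_i=p_i(1+p_i\pi)$ for large $i$, and $q_i=0$ for small $i$. In both cases $\tau q_i\ge0$ on $Q_i$ and $\|u-q_i\|_{Q_i}\lesssim E_i$.

Set $v=\sum\chi_iq_i$ and, for large $i$, $e_i=\chi_i(u-q_i)$. Only the bound on $v^{(R)}$ remains. On $[\xi_i,\xi_{i+1}]$,

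$$
v=p_i+\chi_i(q_i-p_i)+\chi_{i+1}(q_{i+1}-p_i).
$$

Here $p_i^{(R)}=0$, and the two differences are polynomials of bounded degree with norm $O(E_i+E_{i+1})$. So $v^{(R)}$ has norm $O(\delta^{-R}(E_i+E_{i+1}))$ on this interval. Summing the squares completes the proof. ∎

The separation of a derivative into a large and a small part goes back to DeVore's work on monotone approximation [2].

**Theorem 1.** *For $f\in\mathcal F$ and $0<h\le1$, there is $g\in V$ with*

$$
\|f-g\|+h^m\|g^{(m)}\|\lesssim h^\beta .
$$

*In the free case, $g\in V[\mathbf x']$ with $|x_j'-x_j|\le\delta$ for all $j$.*

**Proof:** If $\delta$ is too large for the nodes to exist, take $g=0$. Otherwise apply Lemma 3. For $1\le j\le k$, put $z_j=\chi_iu$ if $x_j=\xi_i$ with $i$ small, and $z_j=0$ otherwise. The remainder $z_0=z-\sum_{j\ge1}z_j$ satisfies the hypotheses of Lemma 2, which supplies $w_0$ and $p$. We now replace each $z_j$, $j\ge1$, by a smooth function $w_j$.

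In the fixed case, let $J$ be whichever of $[x_j-\delta,x_j]$ and $[x_j,x_j+\delta]$ has $\tau$ of the same sign as $\int z_j$. Let $w_j$ be the multiple of $\kappa_J$ with $\int w_j=\int z_j$. Then $\tau w_j\ge0$.

In the free case, let $J=[x_j-\delta,x_j+\delta]$ and

$$
w_j=\big(\alpha_0+\alpha_1(t-x_j)/\delta\big)\kappa_J,
$$

with $\alpha_0,\alpha_1$ chosen to make $z_j-w_j$ orthogonal to $1$ and $t$. By the symmetry of $\kappa$, $|\alpha_0|+|\alpha_1|\lesssim\|z_j\|$, and $\alpha_1$ has the sign of $\int(t-x_j)z_j$. This integral is zero or has the sign of $\tau$ just to the right of $x_j$. Thus $w_j$ has the required signs once $x_j$ is moved to a suitable $x_j'\in J$. If $z_j\ne0$, both $v$ and $w_0$ vanish on $J$, so the move does not affect them. If $z_j=0$, keep $x_j'=x_j$.

In both cases $\|w_j\|+\delta^R\|w_j^{(R)}\|\lesssim\|z_j\|\lesssim\delta^r$. Lemma 1, with one vanishing moment in the fixed case and two in the free case, gives $\|T(z_j-w_j)\|\lesssim\delta^{r+b}$. It also gives $\|T\sum e_i\|\lesssim\delta^{r+\ell}$, because the $Q_i$ have bounded overlap.

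Since $f-Tu$ is a polynomial of degree less than $\ell$, the function

$$
g=(f-Tu)+p+T\Big(v+\sum_{j=0}^kw_j\Big)
$$

lies in $V$. It satisfies $\|f-g\|\lesssim\delta^{r+b}$ and $\|g^{(m)}\|\lesssim\delta^{r-R}$. Now use (2.1). ∎

For the lower bounds we fix a background function. The points $x_0,\dots,x_{k+1}$ and $x_1/2$ divide $[0,1]$ into $k+2$ intervals. Choose a smooth $u_*$ with $\tau u_*\ge0$ that vanishes near each of these points but does not vanish identically on any of the intervals. Scale it so that $f_*=Tu_*$ lies in $\frac12\mathcal F$, and put

$$
\mathcal F_*=f_*+\tfrac12\mathcal F\subset\mathcal F .
$$

Let $J_0$ be a dyadic interval on which $u_*$ is bounded below by a positive constant.

**Theorem 2.** *For every sufficiently small $h$, there is a smooth $f_h\in\mathcal F_*$ with $K(f_h,h)\gtrsim h^\beta$. If $b<\ell$, there are also a single $f\in\mathcal F_*$ and a sequence $\theta_j\to0$ with $K(f,\theta_j)\ge\theta_j^\beta/\log(1/\theta_j)$.*

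**Proof:** Suppose first that $b=\ell$, so that $\beta=s$. Let $\omega=\sum|J|^{1/2}\kappa_J$, summed over the dyadic $J\subset J_0$ with $h\le|J|<2h$. Then $\|\omega\|\asymp1$, $|\omega^{(j)}|\lesssim h^{-j}$, and by interpolation $\|\omega\|_{W_{s,2}}\lesssim h^{-s}$. For a small constant $\eta$, the function $f_h=\frac32f_*+\eta h^s\omega$ lies in $\mathcal F_*$.

On each $J$, the distance from $\omega$ to the polynomials of degree less than $m$ is a fixed positive fraction of $\|\omega\|_J$. Comparing $g-\frac32f_*$ with its Taylor polynomials gives

$$
h^s\lesssim\|f_h-g\|+h^m\|g^{(m)}\|+h^m
$$

for every $g\in W_{m,2}$. As $s<m$, the assertion follows.

Now let $b=\nu+\frac12<\ell$. If $\nu=1$, we are in the fixed case with $k\ge1$, and we put $x=x_1$. If $\nu=2$, put $x=x_1/2$. Let $U=[x-d,x+d]$ be a small interval on which $u_*=0$. We prove the following claim.

*Let $f\in\mathcal F_*$. Suppose that the restriction of $f^{(\ell)}$ to $U$ is supported in $[x-2\delta,x]$ and has integral $M$. Then, for $\delta$ small in terms of $d$,*

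$$
K(f,h)\ge c(d)\,M\delta^\nu,\qquad c(d)>0. \tag{3.2}
$$

Let $g\in V$, $w=g^{(\ell)}$ and $\Delta=\|f-g\|$. Since $0\le M\le1$, we may assume that $\Delta$ is less than a small constant. Then

$$
(x-t)^\nu w(t)\ge0\quad\text{on }U. \tag{3.3}
$$

For $\nu=1$ this is the constraint itself. For $\nu=2$, test $w$ against $k+2$ fixed bumps, one in each of the intervals above, placed where $\tau u_*>0$. Integration by parts shows that $\tau w>0$ somewhere under each bump. A negative value of $w$ in $U$ would then give $k+2$ sign changes, which is impossible in $V^k$.

Let $0\le\chi\le1$ be a smooth cutoff supported in $U$ and equal to one for $|t-x|\le d/2$. Integrate $w-f^{(\ell)}$ by parts against $\chi$ and against $(x-t)^\nu\chi$. By (3.3),

$$
\int\chi|w|\ge M-C(d)\Delta,\qquad\int|t-x|^\nu\chi|w|\le(2\delta)^\nu M+C(d)\Delta . \tag{3.4}
$$

On the other hand, for $0<a\le d/2$,

$$
\int\chi|w|\le C_0\Big(a^{-\nu}\int|t-x|^\nu\chi|w|+a^{R+1/2}\|w^{(R)}\|\Big), \tag{3.5}
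$$

where $C_0$ depends only on $R$. The part of the integral with $|t-x|>a$ is immediate. On $|t-x|\le a$, compare $w$ with its Taylor polynomial of degree $R-1$, and use the equivalence of the norms $\int_{-1}^1|p|$ and $\int_{-1}^1|t|^\nu|p|$ on such polynomials.

Take $a=B\delta$, with $B$ so large that $C_0(2/B)^\nu\le\frac12$. Substituting (3.4) in (3.5) and multiplying by $\delta^\nu$ gives

$$
M\delta^\nu\le C'(d)\big(\Delta+\delta^{R+b}\|g^{(m)}\|\big),
$$

which is (3.2).

Put $u_\delta=\eta\delta^r\kappa_{[x-2\delta,\,x-\delta]}$. By interpolation, $Tu_\delta\in\frac12\mathcal F$ for a small constant $\eta$. For $f_h=f_*+Tu_\delta$ we have $M\asymp\delta^{r+1/2}$, so (3.2) gives $K(f_h,h)\gtrsim\delta^{r+b}=h^\beta$.

Finally, let $f=f_*+\sum_{j\ge1}2^{-j}Tu_{\delta_j}$ for a decreasing sequence of small numbers $\delta_0,\delta_1,\dots$. Let $\theta_j$ be the halfwidth that corresponds to $\delta_j$ under (2.1). With $d=\delta_{j-1}$, (3.2) gives $K(f,\theta_j)\gtrsim c(\delta_{j-1})2^{-j}\theta_j^\beta$. Choosing each $\delta_j$ sufficiently small in turn proves the last assertion. ∎

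The flat stretches of $f_h^{(\ell)}$ are not essential. Since $K(\cdot,h)$ is Lipschitz in $L_2$, we may decrease $\eta$ and add a minute multiple of $T\prod_{j=1}^k(x_j-t)$. The points $x_1,\dots,x_k$ are then the only zeros of $f_h^{(\ell)}$, and they are simple.

The function $Tu_\delta$ is a smoothed truncated power. Truncated powers are the known obstruction to higher order shape preserving approximation from polynomials and other linear spaces; see Konovalov and Leviatan [5], Bondarenko and Prymak [1], and the survey [6]. Negative results with prescribed change points appear in [7] and [15]. Theorems 1 and 2 concern a derivative penalty in place of a bound on the dimension. They give matching orders, and they separate fixed from free change points.

## §4. Expected error of the constrained spline

The data are $y_i=f(i/n)+\epsilon_i$, $1\le i\le n$, with independent $N(0,\sigma^2)$ errors and $\sigma>0$. Let $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ be the inner product and norm obtained by averaging over the design points. Let $\hat f_\lambda$ be a minimizer over $V$ of

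$$
{\rm VP}[g]=\|y-g\|_n^2+\lambda\|g^{(m)}\|^2,\qquad\lambda=h^{2m}.
$$

Minimizers exist for $n\ge m$, because VP is coercive and $V$ is weakly sequentially closed in $W_{m,2}$. In the free case they need not be unique, and our bounds hold for all of them. We take $n$ large and write

$$
D(g)^2=\|g-f\|_n^2+\lambda\|g^{(m)}\|^2,
$$

$$
\Phi(g)=D(g)^2-2\langle\epsilon,g-f\rangle_n={\rm VP}[g]-\|\epsilon\|_n^2 .
$$

For $f\in\mathcal F$, $g\in W_{m,2}$ and $0<a\le1$,

$$
a\|(g-f)'\|\lesssim\|g-f\|+a^m\|g^{(m)}\|+a^s. \tag{4.1}
$$

To see this, apply the Bramble–Hilbert lemma to $f$ and $g$ on cells of length comparable to $a$, and use the inverse inequality for the polynomial parts.

Comparison with a step function gives $\big|\|e\|_n-\|e\|\big|\le\|e'\|/n$ for $e\in W_{1,2}$. Taking $a$ to be a large constant times $1/n$ in (4.1), we obtain

$$
D(g)+h^s\asymp\|g-f\|+h^m\|g^{(m)}\|+h^s,\qquad1/n\le h\le1. \tag{4.2}
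$$

For each half-open dyadic interval $J\subset(0,1]$ with $|J|\ge1/n$, define

$$
S_J=(n|J|)^{-1/2}\max_t\Big|\sum_{i/n\in J,\ i/n\le t}\epsilon_i\Big|,\qquad S=\max_JS_J .
$$

For a power of two $N\le n$, put

$$
W_N^2=\frac1n\Big(\sum_{|J|=1/N}S_J^2+S^2\log n\Big).
$$

Lévy's inequality gives $P(S_J>t)\le4e^{-t^2/(4\sigma^2)}$. There are at most $2n$ intervals, so

$$
\mathbf E\,W_N^2\lesssim(N+\log^2n)/n. \tag{4.3}
$$

**Lemma 4.** *Let $f\in\mathcal F$, $g\in W_{m,2}$ and $e=g-f$. Then*

$$
|\langle\epsilon,e\rangle_n|\lesssim W_N\big(\|e\|+N^{-m}\|g^{(m)}\|+N^{-s}\big). \tag{4.4}
$$

*If $g\in V^k$, then also*

$$
|\langle\epsilon,e\rangle_n|\lesssim W_N\big(\|e\|+N^{-\ell}\big)+Sn^{-1/2}\|e\|_n. \tag{4.5}
$$

**Proof:** By summation by parts, the design points in $J$ contribute at most $n^{-1/2}S_JA_J$, where

$$
A_J=|J|^{1/2}\Big(\sup_J|e|+\int_J|e'|\Big)\lesssim\|e\|_J+|J|\,\|e'\|_J .
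$$

Sum over $|J|=1/N$. The Cauchy–Schwarz inequality and (4.1) give (4.4).

For (4.5), let $Z$ consist of $0$, $1$ and the $k$ change points of $g$. Call $J$ clean if ${\rm dist}(J,Z)\ge|J|$. Start with the intervals of length $1/N$, and repeatedly bisect every interval that is not clean and has length at least $2/n$. Only $O(1)$ intervals at each level fail to be clean. The final partition therefore consists of clean intervals of length $1/N$, of $O(\log n)$ shorter clean intervals, and of a remainder containing $O(1)$ design points. Since $|\epsilon_i|\lesssim S$, the remainder contributes $O(Sn^{-1/2}\|e\|_n)$.

Let $J^*$ be the concentric double of a clean interval $J$ of the partition. If $|J|<1/N$, every point of $J^*$ has distance between $|J|/2$ and $5|J|$ from $Z$. So the $J^*$ have bounded overlap.

On $J^*$ the function $g^{(\ell)}$ has one sign, and with that sign $|e^{(\ell)}|\le\pm e^{(\ell)}+2|f^{(\ell)}|$. Multiply by a cutoff supported in $J^*$ and equal to one on $J$, and integrate by parts. This gives the second inequality in

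$$
A_J\lesssim\|e\|_J+|J|^{\ell-1/2}\int_J|e^{(\ell)}|\lesssim\|e\|_{J^*}+N^{-\ell}\|f^{(\ell)}\|_{J^*}.
$$

The first follows from Taylor's formula. The Cauchy–Schwarz inequality completes the proof. ∎

Define

$$
H=\max\{h,\ n^{-1/(2\ell+1)}\},\qquad\rho=\rho(h)=(nH)^{-1/2}.
$$

From now on, $N$ is the largest power of two with $N\le1/H$. Note that $\rho\le H^\ell$, with equality when $H>h$. Let $h_n$ solve $h^\beta=\rho(h)$. Then

$$
h_n^\beta=\rho(h_n)=n^{-\gamma/(2\gamma+1)},\qquad h_n\ge n^{-1/2},\qquad h^\beta+\rho(h)\ge h_n^\beta\ \text{ for all }h. \tag{4.6}
$$

For a power of two $L$, let

$$
\omega_L=L^{-1/2}\sum_{J\subset J_0,\ |J|=1/L}{\rm sign}\langle\epsilon,\kappa_J\rangle_n\ \kappa_J ,
$$

so that $|\omega_L^{(j)}|\lesssim L^j$ for $0\le j\le m$. Let $\mathcal E_n$ be the event that $S^2\le C\log n$ and that

$$
W_L^2\le CL/n,\qquad\langle\epsilon,\omega_L\rangle_n\ge c\sqrt{L/n} \tag{4.7}
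$$

for all powers of two $L$ in $[\log^2n,\sqrt n]$.

For suitable constants, $P(\mathcal E_n)\to1$. Indeed, the $S_J^2$ at one level are independent and have bounded second moments. The $\langle\epsilon,\kappa_J\rangle_n$ at one level are independent centered normal variables with variance of order $1/n$. By Chebyshev's inequality, each of the two sums over $|J|=1/L$ violates its bound with probability $O(1/L)$. These probabilities add up to $o(1)$.

**Lemma 5.** *There is a constant $0<c_0<1$ such that the following hold for large $n$.*

*(i) If $f\in\mathcal F$ and $1/n\le h\le1$, then*

$$
\|\hat f_\lambda-f\|+h^m\|\hat f_\lambda^{(m)}\|\lesssim h^\beta+\rho+W_N .
$$

*(ii) On $\mathcal E_n$, if $f\in\mathcal F_*$ and $0<h\le c_0h_n$, then $\|\hat f_\lambda-f\|\gtrsim\rho$.*

*(iii) On $\mathcal E_n$, if $f\in\mathcal F$, $c_0h_n\le h\le1$ and $\theta>0$, then for every $\lambda'\ge h^{2m}$,*

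$$
\|\hat f_{\lambda'}-f\|\ge K(f,\theta)-C\theta^mh^{\beta-m}.
$$

**Proof:** (i) Use (4.4) if $H=h$, and (4.5) if $H>h$. With (4.2), this gives

$$
|\langle\epsilon,g-f\rangle_n|\lesssim W_N\big(D(g)+h^\beta+\rho\big)\qquad\text{for all }g\in V.
$$

The function $g$ of Theorem 1 has $D(g)\lesssim h^\beta$. From $\Phi(\hat f_\lambda)\le\Phi(g)$ we get

$$
D(\hat f_\lambda)^2\lesssim h^{2\beta}+W_N\big(D(\hat f_\lambda)+h^\beta+\rho\big).
$$

Solve for $D(\hat f_\lambda)$ and apply (4.2).

(ii) Let $A$ be a power of two, to be chosen independently of $n$. Here $\frac12n^{1/(2\gamma+1)}\le N\le n^{1/3}$, so (4.7) applies to both $N$ and $AN$ for large $n$. Apply Lemma 4 at level $AN$. If $H=h$, use (4.4) and $h^s\le\rho$. If $H>h$, use (4.5), $N^{-\ell}\asymp\rho$ and $Sn^{-1/2}=o(\rho)$. In either case, for all $g\in V$,

$$
|\langle\epsilon,g-f\rangle_n|\lesssim A^{1/2}\rho\,\|g-f\|+A^{-1/2}\rho\,\big(D(g)+\rho\big), \tag{4.8}
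$$

with a constant that does not depend on $A$. Completing the square in $D$ gives

$$
\Phi(\hat f_\lambda)\ge-CA^{1/2}\rho\,\|\hat f_\lambda-f\|-CA^{-1/2}\rho^2. \tag{4.9}
$$

We now construct a competitor. Let $h'=\max(h,1/n)$. For large $n$, $h'\le c_0h_n$, and so $(h')^\beta\le c_0\rho$. Apply Theorem 1 to $f-f_*$ at halfwidth $h'$, and add $f_*$ to the result. This gives $g_0$ with $\|g_0-f\|+D(g_0)\lesssim c_0\rho$.

Put $g=g_0+\eta\rho\,\omega_N$. Since $\rho N^\ell\le1$, the function $u_*+\eta\rho\,\omega_N^{(\ell)}$ has the sign $\tau$ when $\eta$ is small. It vanishes in a fixed neighborhood of the change points, so $g\in V$ for large $n$. Since $hN\le1$, we have $D(g)\lesssim(c_0+\eta)\rho$. By (4.7), and by (4.8) applied to $g_0$,

$$
\Phi(g)\le\big[C(c_0^2+\eta^2+A^{1/2}c_0+A^{-1/2})-c\eta\big]\rho^2 .
$$

Choose $\eta$ small, then $A$ large, and then $c_0$ small. Together with (4.9) and $\Phi(\hat f_\lambda)\le\Phi(g)$, this proves (ii).

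(iii) In this range $\rho\lesssim h^\beta$. On $\mathcal E_n$ we also have $W_N\lesssim h^\beta$. This follows from (4.7) if $N\ge\log^2n$, and from $W_N^2\lesssim(\log^3n)/n$ and (4.6) otherwise. So (i) gives $\|\hat f_\lambda^{(m)}\|\lesssim h^{\beta-m}$.

For $\lambda'>\lambda$, adding the two inequalities that express minimality shows that $\|\hat f_{\lambda'}^{(m)}\|\le\|\hat f_\lambda^{(m)}\|$. Now insert $\hat f_{\lambda'}$ in the definition of $K(f,\theta)$. ∎

**Theorem 3.** *Let $1\le\ell\le s<m$. In both the fixed and the free case, with $\beta$ given by (1.1),*

$$
\sup_{f\in\mathcal F}\mathbf E\|\hat f_\lambda-f\|^2\ \asymp\ h^{2\beta}+\min\Big\{\frac1{nh},\ n^{-2\ell/(2\ell+1)}\Big\}
$$

*for large $n$, uniformly in $\lambda=h^{2m}$ with $1/n\le h\le1$.*

**Proof:** The right side is $h^{2\beta}+\rho^2$. The upper bound follows from Lemma 5(i) and (4.3), since $(\log^2n)/n$ is negligible by (4.6).

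If $h\le c_0h_n$, then $\rho\ge h^\beta$, and Lemma 5(ii) with $f=f_*$ gives the lower bound.

If $h\ge c_0h_n$, then $\rho\lesssim h^\beta$. Take $\theta=c_1h$, and let $f=f_\theta$ be the function of Theorem 2. Since $\beta<m$, we can fix $c_1$ so small that Lemma 5(iii) gives, on $\mathcal E_n$,

$$
\inf_{\lambda'\ge h^{2m}}\|\hat f_{\lambda'}-f\|\ge(cc_1^\beta-Cc_1^m)h^\beta\gtrsim h^\beta. \tag{4.10}
$$

As $P(\mathcal E_n)\to1$, the lower bound follows. ∎

The ceiling $n^{-2\ell/(2\ell+1)}$ on the noise term reflects the smoothing done by the constraint itself. It is the rate found by Mammen [8] for constrained least squares without a penalty.

## §5. Data-based smoothing parameters

The loss persists even if $\lambda$ is chosen with knowledge of both the data and $f$.

**Theorem 4.** *Let $1\le\ell\le s<m$, and let $\gamma$ be given by (1.1). In both the fixed and the free case, the choice $\lambda=h_n^{2m}$ has worst case risk of order $n^{-2\gamma/(2\gamma+1)}$ on $\mathcal F$. Conversely, there are $c>0$ and smooth $f_{(n)}\in\mathcal F$ such that, when the data come from $f_{(n)}$,*

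$$
P\Big(\inf_{\lambda>0}\|\hat f_\lambda-f_{(n)}\|^2\ge c\,n^{-2\gamma/(2\gamma+1)}\Big)\to1 .
$$

*If $b<\ell$, this also holds along a subsequence of $n$ for a single $f\in\mathcal F$, with $c$ replaced by a negative power of $\log n$.*

**Proof:** The first statement follows from Theorem 3 and (4.6). For the second, let $f_{(n)}$ be the function used in (4.10) at $h=c_0h_n$. It lies in $\mathcal F_*$. Inequality (4.10) covers all halfwidths $h\ge c_0h_n$. Lemma 5(ii) covers the smaller ones, for which $\rho(h)\ge\rho(h_n)$.

For the last statement, take $f$ and $\theta_j$ from Theorem 2, and put $L_j=\log(1/\theta_j)$. Choose $n=n_j$ so that $h_n\asymp\theta_jL_j^{2/(m-\beta)}$. Then $L_j\asymp\log n$. For all halfwidths $h\ge c_0h_n$, Lemma 5(iii) applied at $c_0h_n$ bounds the error below by

$$
\theta_j^\beta\big(L_j^{-1}-CL_j^{-2}\big)\gtrsim h_n^\beta(\log n)^{-1-2\beta/(m-\beta)}.
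$$

Lemma 5(ii) again covers the smaller halfwidths. ∎

For comparison, the minimax risk on $\mathcal F$ is of order $n^{-2s/(2s+1)}$. The unconstrained spline attains it at the usual halfwidth $h=n^{-1/(2s+1)}$. This is classical, and it also follows from the proof of Lemma 5(i), using (4.4) and an unconstrained approximation of $f$. The standard hypercube lower bound [13] applies because the functions $f_*+\eta h^s\sum_{J\subset J_0}\pm|J|^{1/2}\kappa_J$, with $|J|\asymp h$, lie in $\mathcal F$. Evaluating (1.1) now gives the following.

**Corollary.** *Let $\ell<s<m$, and measure the worst case risk on $\mathcal F$.*

1. *If $\ell=1$, or if $\ell=2$ and $k=0$, both constrained splines attain the minimax rate.*
2. *If $\ell=2$ and $k\ge1$, the spline with fitted change points attains the minimax rate. The spline with the true change points has*
$$
\gamma=\max\Big\{2,\ m\,\frac{2s-1}{2m-1}\Big\}<s,
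$$
*and loses a power of $n$ under every rule for choosing $\lambda$.*
3. *If $\ell\ge3$, both splines lose a power of $n$ under every rule for choosing $\lambda$.*

At the usual unconstrained halfwidth, Theorem 3 gives the risk $n^{-2\beta/(2s+1)}$. When $b<\ell$ this is slower still, and there is a loss even for $s=\ell$. The table lists the exponents of $1/n$ for $k\ge1$.

| $(\ell,s,m)$ | unconstrained | fitted, best $\lambda$ | true, best $\lambda$ | fitted, usual $\lambda$ | true, usual $\lambda$ |
|---|---|---|---|---|---|
| $(2,2,3)$ | $4/5$ | $4/5$ | $4/5$ | $4/5$ | $18/25$ |
| $(2,3,4)$ | $6/7$ | $6/7$ | $40/47$ | $6/7$ | $40/49$ |
| $(4,5,6)$ | $10/11$ | $28/31$ | $60/67$ | $28/33$ | $60/77$ |

There is no conflict with the inequality of Utreras. Its norm includes the penalty, and for $b<\ell$ our examples have $h^m\|f_h^{(m)}\|\asymp h^\beta$. The inequality leaves room for an error of this size, and the constraint moves that error into the function values.

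Thus Theorem 8 of [11] cannot in general be extended below $W_{m,2}$ with the unconstrained rate, even when the first stage always selects a correct cone. We have not analyzed the particular second stage proposed in [11], which constrains $f^{(\ell+1)}$ near the estimated change points.

For inflection points, our results favor leaving the locations free even when they are known, since moving each by at most $\delta$ restores the optimal order of the bias. For $\ell\ge3$ this is not enough, and the order of the penalty must be selected along with $\lambda$.

## References

1. Bondarenko, A. V., and A. V. Prymak, Negative results in shape-preserving higher-order approximations, Math. Notes **76** (2004), 758–769.
2. DeVore, R. A., Monotone approximation by splines, SIAM J. Math. Anal. **8** (1977), 891–905.
3. Dupont, T., and R. Scott, Polynomial approximation of functions in Sobolev spaces, Math. Comp. **34** (1980), 441–463.
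4. Hofmann, B., and P. Mathé, Tikhonov regularization with oversmoothing penalty for non-linear ill-posed problems in Hilbert scales, Inverse Problems **34** (2018); arXiv:1705.03289.
5. Konovalov, V. N., and D. Leviatan, Shape preserving widths of Sobolev-type classes of $s$-monotone functions on a finite interval, Israel J. Math. **133** (2003), 239–268.
6. Kopotun, K. A., D. Leviatan, A. Prymak, and I. A. Shevchuk, Uniform and pointwise shape preserving approximation by algebraic polynomials, Surveys in Approximation Theory **6** (2011), 24–74.
7. Leviatan, D., O. V. Motorna, and I. A. Shevchuk, No Jackson-type estimates for piecewise $q$-monotone, $q\ge3$, trigonometric approximation, Ukr. Mat. Zh. **74** (2022), no. 5.
8. Mammen, E., Nonparametric regression under qualitative smoothness assumptions, Ann. Statist. **19** (1991), 741–759.
9. Mammen, E., and C. Thomas-Agnan, Smoothing splines and shape restrictions, Scand. J. Statist. **26** (1999), 239–252.
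10. Natterer, F., Error bounds for Tikhonov regularization in Hilbert scales, Applicable Anal. **18** (1984), 29–37.
11. Riedel, K. S., Piecewise convex function estimation and model selection, in *Approximation Theory VIII*, C. K. Chui and L. L. Schumaker (eds.), World Scientific, 1995; arXiv:1803.03903.
12. Riedel, K. S., Piecewise convex function estimation: pilot estimators, Ann. Statist. **25** (1997), 2592–2606.
13. Tsybakov, A. B., *Introduction to Nonparametric Estimation*, Springer, New York, 2009.
14. Utreras, F., Smoothing noisy data under monotonicity constraints: existence, characterization and convergence rates, Numer. Math. **47** (1985), 611–625.
15. Wu, X., and S. P. Zhou, A counterexample in comonotone approximation in $L^p$ space, Colloq. Math. **64** (1993), no. 2.
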